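\documentclass[11pt,1p,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\gap}{\vspace{0.1in}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\begin{frontmatter}

\title{Worst-Case Optimal Route Guidance in Mixed-Autonomy Networks\\
with Capped Detours}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how much congestion can be removed, in the worst case, by routing autonomous vehicles (AVs) when riders accept only limited detours and human drivers choose their own routes and may cruise. The network is static and nonatomic, the trips are fixed, and each link has a smooth nondecreasing travel time $t(x)$ with $xt(x)$ convex. Behavior is described by an arbitrary distribution of detour tolerances and a bound on average cruising, which apply to every origin--destination pair and to every company's pickups. For each family of link times that contains the constants and is closed under rescaling, we give an exact formula for the best worst-case ratio of total travel time to the system optimum. A simple rule attains it: recommend shortest routes for the marginal link costs, capped at a fixed multiple of the link times, and let travelers refuse. The rule uses neither the system optimum nor any individual's tolerance, yet a planner who knows both cannot guarantee more. For affine link times, an AV share $\alpha$ with tolerance $\mu$, and no cruising, the ratio is $4/(M(4-M))$ with cap $M=\min\{\mu,\,2/(1+\sqrt{1-\alpha})\}$. We also obtain a sharp demand-scaling guarantee that does not depend on how steep the link times are.
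\end{abstract}

\end{frontmatter}

\section{Introduction}

A company that operates autonomous vehicles (AVs) chooses their routes. This raises the hope that a fleet can relieve congestion by taking some of its trips off overloaded roads. Three things stand in the way. Only part of the traffic is autonomous. Riders reject long detours, and they differ in what they will accept. Finally, human-driven ride-hailing vehicles (HVs) and solo vehicles (SVs) select their own routes, and some of them drive more than they need to.

\citet{hou} bring AV penetration, AV route deviation and HV route deviation into one ride-hailing model. They prove that an equilibrium exists, and they vary the first two quantities numerically in order to advise regulators. Their experiments suggest that the benefits of both saturate. They leave a general question open: \emph{given the AV share, the detours that riders accept, and the deviations of human drivers, what level of congestion can be guaranteed, and by which routing policy?}

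We answer this question exactly for static networks with fixed trips and separable link times. The policy recommends routes that are shortest for the \textbf{capped marginal cost}
\begin{equation}\label{eq:h}
h_a(x_a)\;=\;\min\bigl\{\,t_a(x_a)+x_a t_a'(x_a),\;\; M\,t_a(x_a)\,\bigr\},
\end{equation}
where $x_a$ is the actual flow on link $a$ and $M\ge1$ is one number for the whole network. A traveler who finds the recommended route too slow takes a fastest route instead. The results below assume that $t_a$ is smooth and nondecreasing, that $xt_a(x)$ is convex, and that the same behavioral bounds hold on every origin--destination (OD) pair and for every company's pickups.

\gap

\noindent $\bullet$ \textbf{An exact formula.} For a family of link times that contains the constants and is closed under rescaling, the best guaranteed ratio of vehicle hours traveled (VHT) to the system optimum is
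\[
\rho^*=\min_{\omega\ge1}\ \max\{K(\omega),G(\omega)\}.
\]
The tolerance distribution enters only through the explicit function $K$, and the link times only through $G$ (Theorem~\ref{th:main}).

\gap

\noindent $\bullet$ \textbf{A local rule attains it.} With a suitable cap, every equilibrium under \eqref{eq:h} meets this guarantee. A planner who knows the whole instance and routes each vehicle according to its own tolerance cannot improve it, even on networks with two roads and three OD pairs.

\gap

\noindent $\bullet$ \textbf{Arbitrarily steep link times.} Without any bound on steepness, the rule keeps VHT at or below the optimal VHT for $\gamma^*$ times the demand, and we determine the smallest possible $\gamma^*$ (Theorem~\ref{th:scaling}). For an AV share $\alpha$ with tolerance $\mu$ and no cruising, $\gamma^*=1+\max\{\sqrt{1-\alpha},\,1/\mu\}$.

\gap

\noindent $\bullet$ \textbf{Regulatory insights.} For polynomial link times and no cruising, a target ratio can be guaranteed if and only if the riders' acceptance curve lies on or above an explicit hyperbola. In particular, the scarcer of penetration and detour allowance alone fixes the guaranteed benefit. If the allowance is instead used without coordination, the worst-case harm depends only on the product $\alpha(\mu-1)$.

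\gap

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:problem} and~\ref{sec:formulation} set up the model, and Section~\ref{sec:analysis} contains the main results. Section~\ref{sec:poly} evaluates them for polynomials, Section~\ref{sec:case} gives numbers for quartic link times, and Section~\ref{sec:conclusion} concludes. The Appendix completes the proofs.

\section{Related Work}\label{sec:related}

Three lines of research bear on the question.

\subsection{Ride-Hailing Equilibria}

\citet{ban} couple dispatching, mode choice and congestion, and \citet{hou} extend that model to mixed fleets. In the complementarity conditions of the latter paper, the deviation factor multiplies the costs of all paths of an OD pair alike. It thus rescales the reported travel time, while the vehicles stay on shortest paths. Here deviations are actually driven and load the links that they use. In exchange, we fix the mode split and do not model waiting times or fleet-size limits.

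\subsection{Partial Control of Traffic}

The worst-case inefficiency of Wardrop equilibria was determined by \citet{rt} and \citet{r03}; \citet{css} gave a short proof by variational inequalities. In Stackelberg routing \citep{r04}, a leader controls a share $\alpha$ of the traffic and may impose any detour. The SCALE strategy routes this share as a scaled copy of the system optimum. \citet{kk} and \citet{bhs} bound its cost in general networks, and the latter prove the demand-scaling factor $1+\sqrt{1-\alpha}$. \citet{km} extend SCALE to AVs with shorter headways. Our use of a free multiplier $\omega$ in a link-by-link comparison follows \citet{bhs}.

Alternatively, part of the traffic can follow marginal costs. \citet{ck} analyze this for a uniform population in general networks and for mixed populations on parallel links. In general networks it can increase congestion \citep{bm,yw}.

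\subsection{Bounded Detours}

\citet{jahn} compute efficient route guidance under limits on unfairness. When all travelers have the same tolerance, \citet{cks} determine the best and worst approximate equilibria for polynomial link times. Truncated marginal-cost tolls paid by all users were studied by \citet{bss}, and interpolated marginal costs by \citet{jalota}. The cost \eqref{eq:h} is therefore not new in itself. Distributions of tolerances appear in \citet{biyik}, for parallel roads, and in \citet{ks}, who compare approximate with exact equilibria; see \citet{cj} for a recent comparison of the latter kind.

To our knowledge, the best guarantee for a distribution of tolerances in general networks was not known. Nor was it known that a local rule with bounded detours, followed by only part of the traffic, can reach the guarantees of SCALE.

\section{Problem Statement}\label{sec:problem}

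\subsection{Modeling Foundations}

The road network is a finite directed graph. Vehicle movements are grouped into finitely many \emph{tasks}. A task specifies the rates at which vehicles start and finish at each node. The \emph{service task} of an OD pair comprises all its trips, by AV, HV or SV. The \emph{pickup task} of a company moves its empty vehicles from drop-off nodes to pickup nodes. Routing a pickup task includes deciding which drop-off is matched with which pickup.

Each vehicle in a task has a \emph{tolerance} $\mu\in[1,\infty]$. It accepts a route only if the route takes at most $\mu$ times as long as a fastest one at the prevailing link times. The tolerance may come from the rider or from a regulation. Vehicles of tolerance $1$ are called \emph{self-routed}. They may also \emph{cruise}, that is, drive longer than necessary. Table~\ref{tab:behavior} gives the intended reading.

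\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Vehicle type} & \textbf{Tolerance} & \textbf{Route in either trip stage}\\
\midrule
AVs & $\mu\ge1$ & Recommended route if acceptable, else a fastest one\\
HVs & $1$ & Own route, possibly with cruising\\
SVs & $1$ & A fastest route\\
\bottomrule
\end{tabular}
\caption{Routing Behavior by Vehicle Type}\label{tab:behavior}
\end{table}

Two quantities summarize behavior. The \emph{refusal curve} $B(s)$ is the share of a task's vehicles with tolerance at most $s$. The \emph{cruising excess} $\eps$ is the extra driving time as a fraction of the fastest time, averaged over all vehicles of the task. For example, $\eps=0.03$ if $30\%$ of the vehicles drive $10\%$ longer than necessary. Our guarantees need $B$ and $\eps$ only as upper bounds, valid for each task. The matching lower bounds use tasks with exactly these values.

\subsection{Notation}

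\noindent\begin{tabular}{ll}
$x_a,\ t_a(x_a)$ & Flow and travel time on link $a$\\
$c_a(x_a)$ & $=x_at_a(x_a)$, the vehicle hours on link $a$\\
$C(x)$ & $=\sum_a c_a(x_a)$, the VHT\\
$\mathcal F_j$ & Polytope of flows on simple paths that perform task $j$ (nonempty)\\
$f=(f_{jp})$ & A \emph{plan}, that is, an element of $\mathcal F=\prod_j\mathcal F_j$\\
$\hat f$ & Link flows that would result if every vehicle followed $f$\\
$\OPT$ & $=\min_{f\in\mathcal F}C(\hat f)$, the system optimum\\
$\OPT(\gamma)$ & $=\min_{f\in\mathcal F}C(\gamma\hat f)$, the optimum for $\gamma$ times the demand\\
$T_p,\ T_p^*$ & Time of path $p$, and fastest time between its end nodes
\end{tabular}

\gap

\noindent The link times belong to a family $\mathcal L$. The following assumptions hold throughout.
\begin{itemize}
\item[(L1)] Each $t\in\mathcal L$ is nonnegative, nondecreasing and continuously differentiable on $[0,\infty)$, and $c(x)=xt(x)$ is convex. Either $t\equiv0$, or $t(x)>0$ for all $x>0$.
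\item[(L2)] $\mathcal L$ contains the nonnegative constants. If $t\in\mathcal L$, then $x\mapsto a\,t(bx)$ is in $\mathcal L$ for all $a,b>0$.
\item[(P)] $B:[1,\infty)\to[0,1]$ is nondecreasing, right-continuous and not identically zero. Also $\eps\ge0$, and $B(1)>0$ if $\eps>0$.
\end{itemize}
Assumption (P) excludes only full control with unlimited detours, under which the optimum can simply be imposed. Polynomials of degree at most $d$ with nonnegative coefficients satisfy (L1) and (L2). So do the Bureau of Public Roads (BPR) functions $a+bx^d$ with $a,b\ge0$.

For $\omega\ge1$, define
\begin{align}
K(\omega)&=\sup_{s\ge1}\ \Bigl\{\,1-B(s)+\frac{\omega\,(B(s)+\eps)}{s}\,\Bigr\},\label{eq:K}\\
G(\omega)&=\sup_{t\in\mathcal L,\ t\not\equiv0}\ \ \sup_{0<u\le x}\
\frac{t(x)\,\bigl[(1+\eps)\omega u-(\omega-1)x\bigr]}{u\,t(u)}.\label{eq:G}
\end{align}
The function $K$ is a supremum of affine functions with slopes in $[0,1+\eps]$, not all zero. It is therefore continuous, nondecreasing and unbounded. Moreover,
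\begin{equation}\label{eq:Kbounds}
1+\eps\omega\;\le\;K(\omega)\;\le\;(1+\eps)\omega ,
\end{equation}
where the left inequality comes from $s=1$. Since $G$ is lower semicontinuous, the minimum in
\begin{equation}\label{eq:rho}
\rho^*=\min_{\omega\ge1}\ \max\{K(\omega),G(\omega)\}\ \in[1,\infty]
\end{equation}
is attained.

\section{Mathematical Formulation}\label{sec:formulation}

The model has three modules.

\begin{framed}
\noindent\textbf{The guidance module.} Given link flows $x$ and a cap $M\ge1$, the plan for each task $j$ solves the linear program
\begin{equation}\label{eq:guidance}
\operatorname*{minimize}_{f_j\in\mathcal F_j}\quad \sum_p f_{jp}\sum_{a\in p}h_a(x_a),
\qquad h_a=\min\{c_a',\,Mt_a\}.
\end{equation}
\end{framed}

This is a shortest-path problem for a service task and a transportation problem for a pickup task. Companies need not exchange any information to solve it. Each recommended path is $h$-shortest between its end nodes, and $t_a\le h_a\le Mt_a$. Hence no recommended path has $T_p>MT_p^*$.

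\begin{framed}
\noindent\textbf{The traveler response module.} Let $s_p=T_p/T_p^*$. If $T_p^*=0$, put $s_p=\infty$ and $B(\infty)=1$. Of the flow $f_{jp}$ assigned to path $p$, a share
\begin{equation}\label{eq:refuse}
r_{jp}\;\le\;B(s_p)
\end{equation}
leaves the plan, and the rest drives $p$. The vehicles that leave drive walks between the same end nodes, with total time at most
\begin{equation}\label{eq:cruise}
(r_{jp}+\eps)\,T_p^*\,f_{jp}.
\end{equation}
\end{framed}

Self-routed vehicles count as leaving whichever path they are nominally assigned. The two conditions express that paths are handed out within a task without regard to vehicle type. Apart from \eqref{eq:cruise}, cruising is arbitrary and may be adversarial.

\begin{framed}
\noindent\textbf{The congestion module.} The flow $x_a$ counts all traversals of link $a$ by vehicles that follow or leave the plan. All times above are evaluated at $x$. We call any such $x$ a \emph{response} to $f$.
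\end{framed}

\noindent\textbf{The benchmark.} We compare the guidance module with a planner who knows the network, the demand and every tolerance. In an \emph{admissible state}, this planner chooses the dispatch and the path of each vehicle. The only restriction is that, at the resulting link times, every path is within its vehicle's tolerance. Self-routed vehicles thus receive fastest paths, with ties broken by the planner, and add their cruising. With $B\equiv1-\alpha$ and $\eps=0$, this is Stackelberg routing with a share $\alpha$ of each task.

\section{The Best Worst-Case Guarantee}\label{sec:analysis}

\begin{framed}
\begin{definition}\rm
An \emph{$M$-guided equilibrium} is a pair $(f,x)$ such that $x$ is a response to $f$ and $f$ solves \eqref{eq:guidance} at $x$.
\end{definition}
\end{framed}

The analysis takes two steps. The first bounds the VHT under guidance in an arbitrary network. The second identifies small networks in which a planner is unable to help.

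\gap

\noindent\textbf{First step: a path inequality and a link inequality.} Fix $M$ and $x$, and write $t_a$ and $h_a$ for their values at $x_a$. Split each link time into two nonnegative parts by setting
\[
\delta_a=\frac{h_a-t_a}{M-1}\quad(\delta_a=t_a\text{ if }M=1),
\qquad \phi_a=t_a-\delta_a .
\]
Then $t_a=\phi_a+\delta_a$ and $h_a=\phi_a+M\delta_a$. If $h_a=Mt_a$, then $\delta_a=t_a$.

The first lemma rests on a simple observation. A traveler who refuses a detour of ratio $s$ has a route that is $s$ times faster. Refusals therefore become cheaper as they become more frequent, and $K$ measures the balance.

\begin{lemma}\label{lm:path}\rm
Let $\omega\ge1$ and $M\ge1$, and suppose that $\lambda=(1+\eps)\omega/M$ satisfies $\lambda\ge K(\omega)$. If $x$ is a response to any plan $f$, then
\[
C(x)+(\omega-1)\sum_a\delta_ax_a\;\le\;\lambda\sum_a h_a\hat f_a .
\]
\end{lemma}

\begin{proof}
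Give link $a$ the weight $k_a=\phi_a+\omega\delta_a$, so that $k_a\le\omega t_a$. The left-hand side equals $\sum_ak_ax_a$, the total weight of everything that is driven.

Fix $(j,p)$ with $f_{jp}>0$, and put $r=r_{jp}$ and $s=s_p$. Let $\Phi$ and $\Delta$ be the sums of $\phi_a$ and $\delta_a$ along $p$. Then $T_p^*=(\Phi+\Delta)/s$, with $1/\infty=0$. By \eqref{eq:cruise}, the weight driven per unit of $f_{jp}$ is at most
\[
(1-r)(\Phi+\omega\Delta)+\frac{\omega(r+\eps)}{s}(\Phi+\Delta).
\]
The coefficient of $\Delta$ is at most $(1+\eps)\omega=\lambda M$, because $s\ge1$. The coefficient of $\Phi$ is $1-r+\omega(r+\eps)/s$. It is at most $1$ when $s=\infty$. Otherwise it is affine in $r\in[0,B(s)]$, and it is at most $K(\omega)$ at both ends of this interval, by \eqref{eq:Kbounds} and \eqref{eq:K}. In all cases it is at most $\lambda$.

The weight per unit is thus at most $\lambda(\Phi+M\Delta)=\lambda\sum_{a\in p}h_a$. Multiply by $f_{jp}$ and sum.
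\end{proof}

\begin{lemma}\label{lm:link}\rm
Let $\omega\ge1$ and $\max\{K(\omega),G(\omega)\}\le\rho<\infty$. Put $\lambda=\min\{\rho,(1+\eps)\omega\}$ and $M=(1+\eps)\omega/\lambda$. Then, for every link $a$ and every $u\ge0$,
\[
\lambda h_au-\rho\,c_a(u)\;\le\;(\omega-1)\,\delta_ax_a .
\]
\end{lemma}

\begin{proof}
We omit the index $a$ and assume $t\not\equiv0$. The left-hand side is concave in $u$. Its derivative at $u=x$ is $\lambda h-\rho c'(x)\le0$, so it suffices to treat $u\le x$. The case $u=0$ is trivial.

Suppose that $h=Mt(x)$. Then $\delta=t(x)$ and $\lambda h=(1+\eps)\omega t(x)$, and the claim follows from $G(\omega)\le\rho$.

Otherwise $h=c'(x)<Mt(x)$. Since $c'\ge t$, we have $M>1$, and hence $\lambda=\rho$. The left-hand side is then largest at $u=x$, where it equals
\[
\rho x\,\bigl(c'(x)-t(x)\bigr)=\rho(M-1)\,\delta x=\bigl((1+\eps)\omega-\rho\bigr)\,\delta x .
\]
This is at most $(\omega-1)\delta x$, because $\rho\ge K(\omega)\ge1+\eps\omega$.
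\end{proof}

\noindent\textbf{Second step: two-road networks.} Take two disjoint links, road $0$ and road $1$, with times $t_0,t_1\in\mathcal L$. Add nodes $o$ and $o'$, and add zero-time links from $o$ to the tail of each road, from the head of each road to $o'$, and from $o'$ to $o$. Give each road a zero-time reverse link as well.

There are three OD pairs. One runs from the tail to the head of road $0$, with demand $u_0$. One runs from the tail to the head of road $1$, with demand $u_1-v$. These two pairs cannot avoid their roads. The third, \emph{flexible}, pair runs from $o$ to $o'$, with demand $v\le u_1$. All pickups can be made on zero-time links. Sending the flexible pair over road $1$ shows that
\begin{equation}\label{eq:opt2}
\OPT(\gamma)\le c_0(\gamma u_0)+c_1(\gamma u_1).
\end{equation}

Every task has refusal curve exactly $B$. If $\eps>0$, self-routed vehicles cruise by \emph{circling}: using the reverse link, they traverse their road $1+\eps/B(1)$ times on average. The cruising excess is then exactly $\eps$.

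\begin{lemma}\label{lm:roads}\rm
Let $s\ge1$ and $\sigma=B(s)+\eps$, and put
\[
x_0=(1+\eps)u_0+\sigma v,\qquad x_1=(1+\eps)u_1-\sigma v .
\]
Suppose that $t_1(x_1)=s\,t_0(x_0)$, that $t_0'(x_0)>0$, and that $c_1'(x_1)\le c_0'(x_0)$. Then every admissible state has VHT at least $c_0(x_0)+c_1(x_1)$.
\end{lemma}

\begin{proof}
Let $y_0$ and $y_1$ be the flows on the roads. Every service trip uses a road, so
\[
y_0+y_1\ge(1+\eps)(u_0+u_1)=x_0+x_1 .
\]
Suppose that $y_0<x_0$. Then $y_1>x_1$, and $t_1(y_1)\ge s\,t_0(x_0)>s\,t_0(y_0)$. Every flexible vehicle with tolerance at most $s$, including every self-routed one, must therefore use road $0$. This gives $y_0\ge(1+\eps)u_0+\sigma v=x_0$, a contradiction.

Hence $y_0\ge x_0$. By convexity,
\begin{align*}
c_0(y_0)+c_1(y_1)-c_0(x_0)-c_1(x_1)
&\ge c_0'(x_0)(y_0-x_0)+c_1'(x_1)(y_1-x_1)\\
&\ge c_1'(x_1)(y_0+y_1-x_0-x_1)\ge0. \qedhere
\end{align*}
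\end{proof}

The main result says that the two steps meet. It is proved in the Appendix, as are Theorem~\ref{th:scaling} and Proposition~\ref{pr:exist}.

\begin{theorem}\label{th:main}\rm
Assume (L1), (L2) and (P), and let $\rho^*$ be given by \eqref{eq:rho}.

\noindent (A) Let $\omega\ge1$ and $\max\{K(\omega),G(\omega)\}\le\rho<\infty$, and set
\[
M=\max\{1,\ (1+\eps)\omega/\rho\}.
\]
In every network with link times in $\mathcal L$, every $M$-guided equilibrium satisfies $C(x)\le\rho\,\OPT$. In particular, if $\rho^*$ is finite, a cap depending only on $(\mathcal L,B,\eps)$ guarantees the ratio $\rho^*$.

\noindent (B) For every $\rho<\rho^*$, there is a two-road network with link times in $\mathcal L$ in which every admissible state has VHT greater than $\rho\,\OPT$.
\end{theorem}

If $\mathcal L$ contains arbitrarily steep functions, $\rho^*$ can be infinite. The same rule then remains optimal under a different measure.

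\begin{theorem}\label{th:scaling}\rm
Assume (P), and allow all link times that satisfy (L1). Let $\omega>1$ be the unique solution of
\[
K(\omega)=\frac{(1+\eps)\,\omega}{\omega-1},
\]
and let $\gamma^*$ be the common value.

\noindent (A) The cap $M=\omega-1$ is at least $1$, and every $M$-guided equilibrium in every network satisfies $C(x)\le\OPT(\gamma^*)$.

\noindent (B) For every $\gamma\in(0,\gamma^*)$, there is a two-road network in which every admissible state has VHT greater than $\OPT(\gamma)$.
\end{theorem}

The guarantees hold at every equilibrium, so uniqueness is not needed. Existence holds under the following condition, which covers both the absence of cruising and circling.

\begin{proposition}\label{pr:exist}\rm
Let task $j$ have a tolerance distribution with refusal curve $B_j\le B$. Suppose that a self-routed vehicle that selects a fastest path $q$ adds a fixed vector $e_q\ge0$ of expected extra link traversals, where $B(1)\sum_a e_{qa}t_a(x_a)\le\eps T_q$ for all $x\ge0$. Then, for every $M\ge1$, there is an $M$-guided equilibrium that is also an admissible state.
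\end{proposition}

\noindent\textbf{Remark (no equilibrium has to be computed).} The proof of Theorem~\ref{th:main}(A) shows more. For any plans $f$ and $g$ and any response $x$ to $f$,
\begin{equation}\label{eq:regret}
C(x)\;\le\;\rho\,C(\hat g)+\lambda\sum_ah_a(x_a)\,(\hat f_a-\hat g_a),
\qquad\lambda=(1+\eps)\omega/M .
\end{equation}
Suppose that after day $n$ the plan takes a projected gradient step, with step size $n^{-1/2}$, against that day's capped marginal path costs. For bounded linear costs on a compact convex set, this method has regret $O(\sqrt N)$ over $N$ days against any fixed point of the set \citep{z}. If the link flows stay bounded, summing \eqref{eq:regret} shows that the average VHT is at most $\rho\,\OPT+O(N^{-1/2})$, whether or not the flows converge.

\gap

\noindent\textbf{Remark (individual deviation factors).} The lower bounds persist if each self-routed driver must deviate by exactly her own factor, taken from a finite set of rational numbers. Write each factor as $1+i/n$. Split each road into $n$ identical pieces, each with a zero-time reverse link. Let the driver repeat $i$ pieces, taken in cyclic order from a uniformly random start. All pieces of a road then carry the same flow, and her time is exactly $1+i/n$ times the fastest.

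\section{Benchmark Results for Polynomial Link Times}\label{sec:poly}

Let $\mathcal L$ consist of the polynomials of degree at most $d\ge1$ with nonnegative coefficients, or of the BPR functions of degree $d$. Such functions satisfy $t(zu)\le z^dt(u)$ for $z\ge1$, with equality for $t(x)=x^d$. Therefore
\[
G(\omega)=\sup_{z\ge1}\ z^d\bigl[(1+\eps)\omega-(\omega-1)z\bigr].
\]
For $1<\omega\le d+1$, the maximizer is $z=(1+\eps)d\omega/((d+1)(\omega-1))$, and
\begin{equation}\label{eq:gd}
G(\omega)=(1+\eps)^{d+1}g_d(\omega),\qquad
g_d(\omega)=\frac{d^d\,\omega^{d+1}}{(d+1)^{d+1}(\omega-1)^d}.
\end{equation}
On this interval, $g_d$ decreases strictly from $\infty$ to $1$. Taking $z=1+\eps$ shows that $G\ge(1+\eps)^{d+1}$ everywhere. As $K$ is nondecreasing, values $\omega>d+1$ can be ignored in \eqref{eq:rho}.

For $1\le M\le d+1$, put
\[
D(M)=\frac1M\Bigl[\,1-\frac{d}{d+1}\Bigl(\frac{M}{d+1}\Bigr)^{1/d}\Bigr]^{-1}.
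\]
Substitution gives $g_d(MD(M))=D(M)$. Since $MD(M)$ increases to $d+1$, the function $D$ decreases strictly from $D(1)$, the classical price of anarchy, to $D(d+1)=1$. The value $D(M)$ is the guarantee of \citet{cks} when \emph{all} travelers have tolerance $M$. The next result shows how much less cooperation is enough.

\begin{corollary}\label{co:curve}\rm
Let $\eps=0$, $1\le M\le d+1$ and $\rho=D(M)$. Then $\rho^*\le\rho$ if and only if
\begin{equation}\label{eq:curve}
1-B(s)\;\ge\;\frac{\rho\,(M-s)}{\rho M-s}\qquad\text{for all }1\le s<M .
\end{equation}
In that case every $M$-guided equilibrium satisfies $C(x)\le\rho\,\OPT$.
\end{corollary}

\begin{proof}
The least $\omega$ with $G(\omega)\le\rho$ is $\rho M$. Since $K$ is nondecreasing, $\rho^*\le\rho$ is equivalent to $K(\rho M)\le\rho$. This means that $1-B(s)+B(s)\rho M/s\le\rho$ for all $s\ge1$. The inequality is automatic for $s\ge M$, and it rearranges to \eqref{eq:curve} for $s<M$. For the last claim, apply Theorem~\ref{th:main}(A) with $\omega=\rho M$.
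\end{proof}

Now let a share $\alpha$ of each task consist of AVs with tolerance $\mu>1$, and let the rest be self-routed. Then $B=1-\alpha$ on $[1,\mu)$ and $B=1$ on $[\mu,\infty)$, so
\begin{equation}\label{eq:K2}
K(\omega)=\max\Bigl\{\alpha+(1-\alpha+\eps)\omega,\ \frac{(1+\eps)\omega}{\mu}\Bigr\}.
\end{equation}
Equations \eqref{eq:rho}, \eqref{eq:gd} and \eqref{eq:K2} give the exact joint effect of penetration, AV deviation and HV deviation. For $\eps=0$, inserting \eqref{eq:K2} into Theorem~\ref{th:scaling} gives the cap $M=\min\{\mu,(1-\alpha)^{-1/2}\}$ and the factor $\gamma^*=1+1/M$.

\begin{corollary}\label{co:two}\rm
(A) The function
\[
A(M)=\frac{d+1}{d}\Bigl(1-\frac1M\Bigr)\Bigl(\frac{d+1}{M}\Bigr)^{1/d}
\]
increases from $0$ to $1$ on $[1,d+1]$. For an AV share $\alpha$ with tolerance $\mu$ and $\eps=0$,
\[
\rho^*=D(M),\qquad M=\min\{\mu,\ A^{-1}(\alpha)\},
\]
and this $M$ is an optimal cap. For $d=1$, we have $D(M)=4/(M(4-M))$ and $A^{-1}(\alpha)=2/(1+\sqrt{1-\alpha})$.

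\noindent (B) Suppose instead that nobody is guided, that a share $\alpha$ of each task may drive up to $\mu<\infty$ times the fastest time on average, and that the others take fastest routes. With $\eta=1+\alpha(\mu-1)$, the worst-case ratio is
\[
\eta^{d+1}\,D\bigl(\min\{\eta^d,\,d+1\}\bigr).
\]
\end{corollary}

\begin{proof}
(A) Differentiation shows that $A$ is increasing. For $M>1$, the right-hand side of \eqref{eq:curve} is positive and nonincreasing on $[1,M)$, and it equals $A(M)$ at $s=1$. Hence \eqref{eq:curve} holds exactly when $\mu\ge M$ and $\alpha\ge A(M)$. Take the largest such $M$.

(B) Here $B\equiv1$ and $\eps=\eta-1$, so $K(\omega)=\eta\omega$. If $\eta^d\le d+1$, this meets $\eta^{d+1}g_d(\omega)$ at $\omega=\eta^dD(\eta^d)$. Otherwise the minimum in \eqref{eq:rho} is $\eta^{d+1}$, at $\omega=d+1$. In both cases Theorem~\ref{th:main}(A) has $M=1$, which means ordinary least-time dispatch. Theorem~\ref{th:main}(B) gives tightness, with the circling done by the deviating share.
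\end{proof}

For $\alpha=1$, the expression in part (B) is the bound of \citet{cks} for approximate equilibria.

\section{Case Study}\label{sec:case}

We evaluate the formulas for BPR link times with $d=4$. Without guidance or cruising, the worst-case ratio is $D(1)\approx2.15$.

\subsection{Penetration and Detour Allowance}

Table~\ref{tab:numbers} pairs each allowance with the AV share that exhausts it. Raising only one of the two beyond the listed pair does not improve the guarantee. A larger allowance does, however, increase the possible harm if fleets spend it on their own ends, for instance to collect time-based fares.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
Allowance $\mu$ & AV share $A(\mu)$ & Ratio with guidance & Ratio if uncoordinated\\
\midrule
1.1 & 16.6\% & 2.01 & 2.23\\
1.2 & 29.8\% & 1.89 & 2.45\\
1.5 & 56.3\% & 1.63 & 4.08\\
2.0 & 78.6\% & 1.37 & 18.2\\
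\bottomrule
\end{tabular}
\caption{Worst-Case Ratios for $d=4$ from Corollary~\ref{co:two}, Rounded}\label{tab:numbers}
\end{table}

Most riders need not accept the full allowance. By \eqref{eq:curve}, the ratio in the third row requires that about $56\%$ of vehicles accept some detour. Only about $34\%$ must accept a detour above $25\%$, and about $16\%$ one above $40\%$.

\subsection{The Role of the Cap}

The cap matters even if riders accept every detour. Let $\alpha=0.2$, $\mu=\infty$ and $\eps=0$. Two OD pairs, with demands $0.5$ and $0.75$, share a road with time $x^4$. They have private bypasses with constant times $1$ and $5$, respectively.

Put all self-routed vehicles on the road and all AVs on the bypasses. The road has flow $1$, time $1$ and marginal cost $5$, so this is an equilibrium under uncapped marginal-cost guidance. Its VHT is $1+0.2\,(0.5+3.75)=1.85$, whereas $\OPT\le0.75^5+0.5<0.738$. The ratio exceeds $2.5$, which is worse than any unguided Wardrop equilibrium with quartic link times. The cap $M=A^{-1}(0.2)\approx1.124$ guarantees about $1.98$ in every such network.

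\subsection{The Role of the Pickup Stage}

The behavioral bounds must cover pickups as well as service. \citet{hou} keep empty AVs on shortest paths and leave empty HVs to their drivers. Under that convention, control of the service stage alone cannot push the worst-case ratio below $D(1)$. To see this, take one OD pair with unit demand and a zero-time service link. Let the empty vehicles return over two parallel links with times $x^d$ and $1$. They all take the first link, and the ratio is $D(1)$.

\section{Conclusion}\label{sec:conclusion}

For fixed trips and link times satisfying (L1) and (L2), formula \eqref{eq:rho} gives the exact worst-case value of route control under any distribution of detour tolerances and any bound on average cruising. Recommendations based on capped marginal costs attain this value. A regulator who cares about the worst case therefore has to estimate a refusal curve and a cruising level, and then announce one number.

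The rule is optimal in the worst case over networks; on a particular network, a planner may do better. Our lower bounds use up to three OD pairs, and we do not determine the value for networks with a single OD pair. Another open direction is to let guidance change the mode split, and with it the volume of pickups and the customers' waiting times.

\appendix
\section*{Appendix}
\renewcommand{\thesection}{A\arabic{section}}
\setcounter{section}{0}

\section{Proof of Theorem \ref{th:main}}

\begin{proof}
(A) The number $\lambda=(1+\eps)\omega/M$ equals $\min\{\rho,(1+\eps)\omega\}$, so $\lambda\ge K(\omega)$ by \eqref{eq:Kbounds}. Lemmas~\ref{lm:path} and~\ref{lm:link} therefore both apply. Let $g$ be any plan. Summing Lemma~\ref{lm:link} over the links with $u=\hat g_a$ gives
\[
\lambda\sum_ah_a\hat g_a\le\rho\,C(\hat g)+(\omega-1)\sum_a\delta_ax_a .
\]
Adding the inequality of Lemma~\ref{lm:path} cancels the terms in $\delta$ and yields \eqref{eq:regret}. At an $M$-guided equilibrium, the sum in \eqref{eq:regret} is nonpositive by \eqref{eq:guidance}. Now take $g$ to be system optimal.

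\gap

\noindent (B) Let
\[
\rho_0=\sup_{t\in\mathcal L,\ t\not\equiv0}\ \sup_{u>0}\ \frac{c((1+\eps)u)}{c(u)}\;\ge\;1+\eps .
\]
If $\rho<\rho_0$, choose $t$ and $u$ for which this quotient exceeds $\rho$, and set $t_0=t$, $u_0=u$ and $u_1=v=0$. Road $0$ carries at least $(1+\eps)u$ in every admissible state, and the claim follows from \eqref{eq:opt2}. From now on, let $\rho_0\le\rho<\rho^*$.

\gap

\noindent\emph{Choice of $\omega$.} Write $G=\max\{G^+,G^-\}$. Here $G^+$ restricts the supremum in \eqref{eq:G} to $u\le x\le(1+\eps)u$, and $G^-$ restricts it to $x\ge(1+\eps)u$. The function $G^+$ is a supremum of affine functions of $\omega$ with slopes in $[0,\rho_0]$, and $G^+(1)\le\rho_0$. Also $K(1)=1+\eps$. Hence $P=\max\{K,G^+\}$ is continuous, nondecreasing and unbounded, with $P(1)\le\rho$.

Let $\omega_0$ be the largest number with $P(\omega_0)\le\rho$. Since $\rho<\rho^*$, we have $G^-(\omega_0)>\rho$. By lower semicontinuity of $G^-$, we can fix $\omega>\omega_0\ge1$ such that
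\[
G^-(\omega)>\rho\qquad\text{and}\qquad P(\omega)>\rho .
\]
For $t\in\mathcal L$ and $u>0$, write the numerator in \eqref{eq:G} as
\[
\psi(x)=t(x)\,\ell(x),\qquad \ell(x)=x-\omega\bigl(x-(1+\eps)u\bigr).
\]
We use two facts:
\begin{equation}\label{eq:psi}
\psi'(x)=t'(x)\ell(x)-(\omega-1)t(x),\qquad
\psi\bigl((1+\eps)u\bigr)=c\bigl((1+\eps)u\bigr)\le\rho\,c(u).
\end{equation}

\noindent\emph{Road $0$.} Since $G^-(\omega)>\rho$, there are $t_0$ and $u_0$ for which $\psi$ exceeds $\rho c_0(u_0)$ somewhere on $[(1+\eps)u_0,\infty)$. As $\psi<0$ for large $x$, it has a maximizer $x_0$ on this interval. By \eqref{eq:psi}, $x_0$ is interior, so
\[
\xi=x_0-(1+\eps)u_0>0 .
\]
We have $\psi'(x_0)=0$ and $0<\ell(x_0)<x_0$. Hence $x_0t_0'(x_0)>(\omega-1)t_0(x_0)$. With $\tau=t_0(x_0)>0$, we obtain
\begin{equation}\label{eq:road0}
t_0'(x_0)>0,\qquad c_0'(x_0)>\omega\tau,\qquad
c_0(x_0)-\omega\tau\xi>\rho\,c_0(u_0).
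\end{equation}

\noindent\emph{Road $1$.} We shall choose $s\ge1$ with $\sigma=B(s)+\eps>0$, put $v=\xi/\sigma$, and find $t_1\in\mathcal L$ and $u_1\ge v$ such that $x_1=(1+\eps)u_1-\xi$ satisfies
\begin{equation}\label{eq:road1}
t_1(x_1)=s\tau,\qquad c_1'(x_1)\le\omega\tau,\qquad
c_1(x_1)+\omega\tau\xi>\rho\,c_1(u_1).
\end{equation}

\emph{Case 1: $K(\omega)>\rho$.} Choose $s$ with $1-B(s)+\omega\sigma/s>\rho$. Since $\rho\ge1+\eps$, we get $\omega\sigma/s>\sigma$. Hence $\sigma>0$ and $s<\omega$. Let $t_1\equiv s\tau$ and $u_1=v$, so that $x_1=(1-B(s))v$. The first two conditions in \eqref{eq:road1} are clear, and
\[
c_1(x_1)+\omega\tau\xi=s\tau v\Bigl[1-B(s)+\frac{\omega\sigma}{s}\Bigr]>\rho\,s\tau v=\rho\,c_1(u_1).
\]

\emph{Case 2: $G^+(\omega)>\rho$.} There are $t_1$ and $u_1$ for which the maximum of $\psi$ on $[u_1,(1+\eps)u_1]$ exceeds $\rho c_1(u_1)$. Let $x_1$ be a maximizer. By \eqref{eq:psi}, $x_1<(1+\eps)u_1$. Thus $\eps>0$, $\psi'(x_1)\le0$ and $\ell(x_1)>x_1$. It follows that $x_1t_1'(x_1)\le(\omega-1)t_1(x_1)$, that is, $c_1'(x_1)\le\omega t_1(x_1)$.

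These inequalities are unchanged if $(t_1,u_1,x_1)$ is replaced by $(a\,t_1(b\,\cdot),\,u_1/b,\,x_1/b)$ with $a,b>0$. By (L2), we may therefore assume that $(1+\eps)u_1-x_1=\xi$ and $t_1(x_1)=\tau$. Take $s=1$. Then $\sigma\ge\eps$ and $\xi\le\eps u_1$, so $v\le u_1$. Since $\psi(x_1)=c_1(x_1)+\omega\tau\xi$, all three conditions in \eqref{eq:road1} hold.

\gap

\noindent\emph{Conclusion.} By \eqref{eq:road0} and \eqref{eq:road1}, the two-road network with these data satisfies the hypotheses of Lemma~\ref{lm:roads}. Adding the last inequalities of \eqref{eq:road0} and \eqref{eq:road1} cancels the term $\omega\tau\xi$. Every admissible state therefore has VHT at least
\[
c_0(x_0)+c_1(x_1)>\rho\,\bigl[c_0(u_0)+c_1(u_1)\bigr]\ge\rho\,\OPT . \qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{th:scaling}}

\begin{proof}
The function $(1+\eps)\omega/(\omega-1)$ decreases strictly from $\infty$ to $1+\eps$, while $K$ is continuous, nondecreasing and unbounded. So the solution $\omega$ exists and is unique, and $\gamma^*>1+\eps$. The upper bound in \eqref{eq:Kbounds} gives $M=\omega-1\ge1$.

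\gap

\noindent (A) Lemma~\ref{lm:path} applies with $\lambda=\gamma^*$. We claim that, for every link and every $u\ge0$,
\[
h_au-c_a(u)\le M\delta_ax_a .
\]
Since $h_a\le c_a'(x_a)$, concavity reduces the claim to $u\le x_a$. If $h_a=Mt_a$, the left-hand side is at most $Mt_ax_a=M\delta_ax_a$. Otherwise $h_a=c_a'(x_a)$, and the left-hand side is at most $x_a(h_a-t_a)=(M-1)\delta_ax_a$. This proves the claim.

Let $g$ be any plan. Lemma~\ref{lm:path}, the optimality of $f$ in \eqref{eq:guidance}, and the claim with $u=\gamma^*\hat g_a$ give
\[
C(x)+M\sum_a\delta_ax_a\;\le\;\sum_ah_a\,\gamma^*\hat g_a\;\le\;C(\gamma^*\hat g)+M\sum_a\delta_ax_a .
\]
Minimizing over $g$ proves (A).

\gap

\noindent (B) Since $\OPT(\gamma)$ is nondecreasing, we may assume that $1+\eps\le\gamma<\gamma^*=K(\omega)$. Choose $s$ such that
\[
\kappa=1-B(s)+\omega\sigma/s>\gamma,\qquad\text{where }\sigma=B(s)+\eps .
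\]
As in Case 1 above, $\sigma>0$. For an integer $n\ge s$, take
\[
t_0(x)=x^n,\qquad u_0=1/\gamma^*,\qquad t_1\equiv s,\qquad u_1=v=1/(\omega\sigma).
\]
Then $x_0=(\omega-1)/\omega+1/\omega=1$, and Lemma~\ref{lm:roads} applies. Every admissible state has VHT at least $1+s(1-B(s))v=\kappa sv$. By \eqref{eq:opt2},
\[
\OPT(\gamma)\le(\gamma/\gamma^*)^{n+1}+\gamma sv,
\]
which is less than $\kappa sv$ for large $n$.
\end{proof}

\section{Proof of Proposition \ref{pr:exist}}

\begin{proof}
Consider triples $(f,r,\pi)$, where $f\in\mathcal F$, $r_{jp}\in[B_j(1),1]$, and $\pi_{jp}$ is a probability distribution on the simple paths with the same end nodes as $p$. These triples form a compact convex set. Let $\mathbf 1_p$ be the link incidence vector of $p$. The link flows
\[
x=\sum_{j,p}f_{jp}\Bigl[(1-r_{jp})\mathbf 1_p+\sum_q\pi_{jp}(q)\bigl(r_{jp}\mathbf 1_q+B_j(1)\,e_q\bigr)\Bigr]
\]
depend continuously on the triple. Let $\nu_j$ be the tolerance distribution of task $j$, restricted to $(1,\infty)$. Map $(f,r,\pi)$ to the set of all $(f',r',\pi')$ such that, at $x$, the plan $f'$ solves \eqref{eq:guidance}, each $\pi'_{jp}$ is supported on fastest paths, and
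\[
\nu_j\{\mu:\mu T_p^*<T_p\}\;\le\;r'_{jp}-B_j(1)\;\le\;\nu_j\{\mu:\mu T_p^*\le T_p\}.
\]
By Fatou's lemma, the lower bound is lower semicontinuous in $x$ and the upper bound is upper semicontinuous. The map thus has a closed graph and nonempty convex values, and Kakutani's theorem gives a fixed point.

At the fixed point, the upper bound implies \eqref{eq:refuse}, and the assumption on $e_q$ implies \eqref{eq:cruise}. So $(f,x)$ is an $M$-guided equilibrium. Let the vehicles that leave each path be those with the smallest tolerances. The lower bound then shows that every vehicle that stays is within its tolerance, so the state is admissible.
\end{proof}

\end{document}
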